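# The Low-Degree Barrier in Mixed Sparse Linear Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study detection in symmetric mixed sparse linear regression, where a $k$-sparse signal in $\mathbb R^p$ is observed through $n$ noisy linear measurements with hidden random signs. The main theorem of Arpino and Venkataramanan (2023) is a low-degree lower bound for this problem. It holds for $k=o(\sqrt p)$ and reaches degree of order $\min\{k^2(\mathsf{SNR}+1)^2/(n\,\mathsf{SNR}^2),\,n\}$. We prove it in about a page, using Bessel's inequality and a one-dimensional Gaussian integral. No Hermite coefficient is computed, and no overlap between two copies of the signal appears. The argument covers the entire stated parameter range, including degrees below $k$, which the original proof leaves out. It also extends the conclusion from strong to weak detection.

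## 1 Introduction

In mixed sparse linear regression (MSLR), each measurement comes from one of two sparse signals, and the observer is not told which.

**Definition 1 (MSLR).** Let $\beta_1,\beta_2\in\mathbb R^p$ be $k$-sparse. The data are a matrix $X\in\mathbb R^{n\times p}$ with rows $x_i$ and a vector $y\in\mathbb R^n$ with entries
$$y_i=z_i\langle x_i,\beta_1\rangle+(1-z_i)\langle x_i,\beta_2\rangle+\sigma w_i .$$
Here $x_i\sim\mathcal N(0,I_p)$, $w_i\sim\mathcal N(0,1)$ and $z_i\sim\mathrm{Bernoulli}(\phi)$ are all independent.

The *symmetric balanced* regime, SB-MSLR, is the case $\phi=1/2$ and $\beta_1=-\beta_2=\beta$. Put $\mathsf{SNR}=\|\beta\|_2^2/\sigma^2$. Arpino and Venkataramanan [AV23] gave low-degree evidence that, up to logarithmic factors, efficient detection in this regime needs
$$n_{\rm alg}:=\frac{k^2(\mathsf{SNR}+1)^2}{\mathsf{SNR}^2}$$
samples. They also gave a tradeoff between sample size and running time below that threshold. This paper gives a simpler proof of their theorem.

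**Signal Priors.** We need three properties of the prior:

- The support $S$ of $\beta$ is a uniformly random $k$-subset of $[p]$.
- The norm $\|\beta\|_2$ is deterministic.
- $\|\beta\|_\infty\le B$ for a deterministic $B$.

These hold for the priors of [AV23], which are uniform over the $k$-sparse vectors of a given norm with nonzero entries in a given set. The signal has *bounded amplitude* if its nonzero entries have magnitude at least $\beta_{\min}$, with $B=O(\beta_{\min})$. Define $K:=(\|\beta\|_2^2+\sigma^2)/B^2$. Since $k\beta_{\min}^2\le\|\beta\|_2^2\le kB^2$,
$$\frac{\beta_{\min}^2}{B^2}\sqrt{n_{\rm alg}}\ \le\ K\ \le\ \sqrt{n_{\rm alg}}. \tag{1}$$

**Notation.** We write $X_j$ for the $j$-th column of $X$. For $T\subseteq[p]$, the matrix $X_T$ and the vector $u_T$ are the restrictions of $X$ and $u$ to the columns or coordinates in $T$. Limits are taken as $p\to\infty$, and $\tilde\Omega$ hides polylogarithmic factors. The data have dimension $N=n(p+1)$, and we keep the standing convention of [AV23] that $\log N=O(\log p)$. When $\sigma=0$, we read $(\mathsf{SNR}+1)/\mathsf{SNR}$ as $1$.

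### 1.1 Our Contributions

**A short proof.** A monomial of degree $D$ involves at most $D$ columns of $X$. We show that it is therefore enough to bound the *ordinary* chi-square divergence of $y$ together with at most $D$ columns (Lemma 1). That divergence has a closed form (Lemma 2). The two lemmas make up the whole argument.

**The full parameter range.** The general bound from which [AV23] derive their theorem assumes $D\ge k$ (Appendix B.3 of the arXiv version). It is then applied with $D$ of order $\min\{K^2/n,n\}$. If $\mathsf{SNR}=\Omega(1)$, then $K=O(k)$, so the hypothesis $n=\omega(k)$ forces $D=o(k)$ and the bound does not apply. Our proof places no lower bound on $D$.

**A stronger conclusion.** The low-degree divergence is $O(k^2/p)=o(1)$, where [AV23] state $O(1)$. The same estimate holds for sums of arbitrary square-integrable functions of $y$ and at most $D$ columns.

Table 1 compares the available routes to a low-degree bound for this model.

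| Route | Ingredients |
|---|---|
| [AV23] | Exact Hermite coefficients, obtained from integration by parts and the addition and multiplication formulas; multinomial resummation; moments of the overlap |
| [CMZZ25] | Generalized Franz–Parisi hardness; an equivalence with statistical query hardness; a further equivalence with low-degree hardness |
| This work | Bessel's inequality; one Gaussian integral |

*Table 1: Routes to low-degree lower bounds for SB-MSLR.*

### 1.2 Connections to Previous Work

Evidence for a $k$-to-$k^2$ gap in SB-MSLR came first from statistical query lower bounds [FLWY18] and from reductions based on a variant of planted clique [BB20]. Reductions now also reach sparse phase retrieval [LBP25]. The low-degree theorem proved here, with its dependence on $\mathsf{SNR}$ and its running-time tradeoff, is due to [AV23].

Chen, Misiakiewicz, Zadik and Zhang [CMZZ25] revisited the model for binary signals. They verify a generalized form of the Franz–Parisi criterion of [BEH+22] and deduce statistical query hardness. They then pass to low-degree hardness through the equivalence of [BBH+21]. Direct low-degree analyses of nearby models rely on Hermite expansions and overlap estimates. Examples include sparse PCA [DKWB19], spiked Wishart models with fixed support size [KKMR24], and single-index models with a spherical prior [DPLB24]. Sharper overlap estimates of that kind are another natural way to remove the condition $D\ge k$, but they leave the Hermite computation in place.

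Our ingredients have well-known antecedents. Grouping basis functions by the hidden indices they touch is the idea behind the standard low-degree calculation for planted clique [Hop18]. In general form it is the Efron–Stein decomposition, which underlies the notion of low coordinate degree [Hop18, Kun24]. In [BBH+21] the coordinates are the samples, that is, the rows of the data. Here they are the columns of $X$. The planted sparse models of [BEH+22] also exploit the fact that the data look null away from the support. Finally, Lemma 2 is the diagonal case of a known likelihood-ratio formula used in the statistical query analyses of this model [FLWY18, CMZZ25], and we include its proof. Our contribution is to apply that formula to a few columns at a time, so that Bessel's inequality replaces the computation of coefficients.

### 1.3 The Low-Degree Method

A test between distributions $\mathbb P$ and $\mathbb Q$ on $\mathbb R^N$ achieves *strong detection* if the sum of its two error probabilities tends to $0$. It achieves *weak detection* if that sum is at most $1-\Omega(1)$. The degree-$D$ chi-square divergence is defined by
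$$1+\chi^2_{\le D}(\mathbb P\|\mathbb Q):=\sup_{f\neq0,\ \deg f\le D}\frac{(\mathbb E_{\mathbb P}f)^2}{\mathbb E_{\mathbb Q}f^2}. \tag{2}$$
When $d\mathbb P/d\mathbb Q\in L^2(\mathbb Q)$, this is the squared norm of the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ [KWB22]. Definition (2) also makes sense in the noiseless case. Statements about running time rest on the following hypothesis, given in the form used by [AV23].

**Conjecture 1 (Low-degree conjecture, after [Hop18]).** Let $D=\omega(\log N)$. If $\chi^2_{\le D}(\mathbb P\|\mathbb Q)=O(1)$, then strong detection is not possible in polynomial time and takes time $\exp(\tilde\Omega(D))$. If $\chi^2_{\le D}(\mathbb P\|\mathbb Q)=o(1)$, the same holds for weak detection.

General versions of this conjecture have counterexamples [BHJK25, Mao26], so it should be read as a hypothesis about the problem at hand. Our bounds on $\chi^2_{\le D}$ do not depend on it.

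## 2 Main Results

### 2.1 Lower bounds for SB-MSLR

We normalize the signal by setting $u:=\beta/\sqrt{\|\beta\|_2^2+\sigma^2}$. Then $\|u\|_2\le1$, and $u_j^2\le 1/K$ for every $j$.

**Definition 2 (Detection variant SB-MSLR-D).** Under $\mathbb Q$, all entries of $(X,y)$ are i.i.d. $\mathcal N(0,1)$. Under $\mathbb P_u$,
$$y_i=s_i\langle x_i,u\rangle+\sqrt{1-\|u\|_2^2}\;w_i ,$$
where $x_i\sim\mathcal N(0,I_p)$, $w_i\sim\mathcal N(0,1)$ and the uniform signs $s_i\in\{\pm1\}$ are all independent. The task is strong detection between $\mathbb P:=\mathbb E_u\mathbb P_u$ and $\mathbb Q$.

This is the problem of [AV23] with $y$ divided by $\sqrt{\mathsf{SNR}+1}$. The rescaling does not change (2), and it lets us include $\sigma=0$.

**Theorem 1 (Low-degree lower bound for SB-MSLR-D; main theorem of [AV23]).** *Consider SB-MSLR-D with bounded amplitude signals and $k=o(\sqrt p)$. Suppose that $n=\omega(\max\{k,\log p\})$ and $n=o(n_{\rm alg}/\log p)$. Then, under Conjecture 1, every randomized algorithm solving SB-MSLR-D has running time at least*
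$$\exp\left(\tilde\Omega\left(\min\left\{\frac{k^2(\mathsf{SNR}+1)^2}{n\,\mathsf{SNR}^2},\ n\right\}\right)\right).$$

We deduce this from the following unconditional, non-asymptotic inequality. Both theorems are proved in Appendix B.

**Theorem 2 (General SB-MSLR-D lower bound).** *For all $n\ge1$, $1\le k\le p$, $\sigma\ge0$ and $0\le D<K$,*
$$1+\chi^2_{\le D}(\mathbb P\|\mathbb Q)\le\exp\left(\frac{k^2}{p}\,e^{\lambda}\right),\qquad\text{where }\ \lambda=\frac{nD}{K^2-D^2}. \tag{3}$$

**Remark 1.** Our proof of Theorem 1 also rules out weak detection, and it does not use $n=\omega(k)$. Without bounded amplitude, it gives the same statement with $K^2$ in place of $n_{\rm alg}$. This amounts to replacing $k^2$ by $\|\beta\|_2^4/B^4$, as in the remark that follows the theorem in [AV23].

**Remark 2.** For $k^2<p$, the choice $D=\frac12\min\{K,\ (K^2/n)\log(p/k^2)\}$ gives $\lambda\le\frac23\log(p/k^2)$. Hence $\chi^2_{\le D}\le\exp((k^2/p)^{1/3})-1$. For $n\ge K\log(p/k^2)$, this improves the degree by a factor of $\log(p/k^2)$.

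**Remark 3.** Bound (3) remains true if the supremum in (2) runs over all nonzero $f=\sum_{|T|\le D}f_T(X_T,y)$ with $f_T\in L^2(\mathbb Q)$. See Appendix B.3.

## 3 Proof Ideas

**Few columns at a time.** Expand in a product orthonormal basis, and collect the basis functions that depend on exactly the columns in a set $T$. If $T$ contains a column outside the support, all of these functions have mean zero. The remaining event $T\subseteq S$ has probability at most $(k/p)^{|T|}$, and this probability enters squared. On that event, Bessel's inequality bounds the whole group by the second moment of the likelihood ratio of $(X_T,y)$.

**Few columns carry little information.** The columns outside $T$ act as extra Gaussian noise, even when $\sigma=0$. Each sample then reduces to a Gaussian pair with correlation $\pm\rho$, where $\rho^2\le|T|/K$. For a known sign, the second moment of the likelihood ratio would be $1/(1-\rho^2)$. The random sign lowers it to $1/(1-\rho^4)$, and this fourth power is the source of the $k^2$ barrier. Over $n$ samples the second moment is at most $e^{\lambda|T|}$. The binomial theorem then sums the contributions of all sets $T$.

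## 4 Discussion

Lemma 1 uses only that the support is uniform and that the columns outside it are independent noise. To apply it to another such model, one needs only an ordinary chi-square bound for a few columns.

For example, in unmixed sparse linear regression all $s_i$ equal $1$. Equation (6) below then gives the second moment $(1-\|u_T\|_2^2)^{-n}\le e^{n|T|/(K-D)}$ for $|T|\le D<K$. So $\chi^2_{\le D}$ is bounded whenever $n\le(K-D)\log(p/k^2)$. The thresholds of order $k$ and $k^2$ in [AV23] thus come from the same integral.

The bound is useful only when $k=O(\sqrt p)$, which includes the regime of Theorem 1. We have not revisited the reductions or the algorithmic results of [AV23].

## Appendix A: Additional Background on the Low-Degree Method

Let $h_0=1,h_1,h_2,\dots$ be the orthonormal polynomials for $\mathcal N(0,1)$, with $\deg h_m=m$. We never need their explicit form. For $\alpha\in\mathbb N^N$, let $h_\alpha(v)=\prod_{t=1}^N h_{\alpha_t}(v_t)$, where $v=(X,y)$, and let $|\alpha|=\sum_t\alpha_t$.

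The $h_\alpha$ with $|\alpha|\le D$ form an orthonormal basis, under $\mathbb Q$, of the polynomials of degree at most $D$. Expanding $f$ in this basis and applying Cauchy–Schwarz in (2) gives the standard identity
$$1+\chi^2_{\le D}(\mathbb P\|\mathbb Q)=\sum_{|\alpha|\le D}(\mathbb E_{\mathbb P}h_\alpha)^2. \tag{4}$$

## Appendix B: Proofs of Low-Degree Lower Bounds

**Preliminaries and Notation.** Let $T(\alpha)\subseteq[p]$ be the set of columns of $X$ on which $h_\alpha$ depends, so that $|T(\alpha)|\le|\alpha|$. Let $L_{u,T}$ be the density of the law of $(X_T,y)$ under $\mathbb P_u$ with respect to its law under $\mathbb Q$.

### B.1 Reduction to a few columns

**Lemma 1.** *Suppose that $L_{u,T}$ exists and $\mathbb E_{\mathbb Q}L_{u,T}^2\le e^{\lambda|T|}$ for every $u$ in the support of the prior and every $T$ with $|T|\le D$. Then*
$$1+\chi^2_{\le D}(\mathbb P\|\mathbb Q)\ \le\sum_{\alpha:\,|T(\alpha)|\le D}(\mathbb E_{\mathbb P}h_\alpha)^2\ \le\ \exp\left(\frac{k^2}{p}e^\lambda\right). \tag{5}$$

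*Proof.* The first inequality follows from (4). For the second, fix $T$ with $|T|\le D$, and write $c_\alpha(u)=\mathbb E_{\mathbb P_u}h_\alpha$ for the indices $\alpha$ with $T(\alpha)=T$.

Suppose some $j\in T$ lies outside $S$. Under $\mathbb P_u$, the column $X_j$ is standard Gaussian and independent of the rest of the data. The factor of $h_\alpha$ that involves $X_j$ is a nonconstant basis polynomial, so it has mean zero. Hence $c_\alpha(u)=0$.

Suppose instead that $T\subseteq S$. Each of these $h_\alpha$ is a function of $(X_T,y)$, so $c_\alpha(u)=\mathbb E_{\mathbb Q}[L_{u,T}h_\alpha]$. By Bessel's inequality,
$$\sum_{\alpha:\,T(\alpha)=T}c_\alpha(u)^2\le\mathbb E_{\mathbb Q}L_{u,T}^2\le e^{\lambda|T|}.$$

Let $\pi_T=\Pr(T\subseteq S)$. Since $S$ is a uniform $k$-subset, $\pi_T\le(k/p)^{|T|}$. The first case shows that $\mathbb E_{\mathbb P}h_\alpha=\mathbb E_u[\mathbf 1_{T\subseteq S}\,c_\alpha(u)]$. Cauchy–Schwarz in $u$ and the second case now give
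$$\sum_{\alpha:\,T(\alpha)=T}(\mathbb E_{\mathbb P}h_\alpha)^2\ \le\ \pi_T\,\mathbb E_u\Big[\mathbf 1_{T\subseteq S}\sum_{\alpha:\,T(\alpha)=T}c_\alpha(u)^2\Big]\ \le\ \pi_T^2\,e^{\lambda|T|}\ \le\ \Big(\frac{k^2e^\lambda}{p^2}\Big)^{|T|}.$$
The sum of the right-hand side over all $T\subseteq[p]$ is $(1+k^2e^\lambda/p^2)^p\le\exp(k^2e^\lambda/p)$. ∎

### B.2 The bound for SB-MSLR-D

**Lemma 2.** *If $\rho:=\|u_T\|_2<1$, then $L_{u,T}$ exists and $\mathbb E_{\mathbb Q}L_{u,T}^2=(1-\rho^4)^{-n}$.*

*Proof.* The rows are i.i.d. under both $\mathbb P_u$ and $\mathbb Q$, so it suffices to treat one sample $(x,y)$ with sign $s$. Given $s$ and $x_T$, the remaining coordinates of $x$ add independent Gaussian noise of variance $\|u\|_2^2-\rho^2$. Therefore
$$y\mid s,x_T\ \sim\ \mathcal N\big(s\langle x_T,u_T\rangle,\ 1-\rho^2\big).$$
If $\rho=0$, then $L_{u,T}=1$ and we are done. Otherwise put $g=\langle x_T,u_T\rangle/\rho$. Then $L_{u,T}=\frac12(M_\rho+M_{-\rho})$, where $M_r(g,y)$ is the density of a pair of standard Gaussians with correlation $r$ relative to an independent pair.

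For a pair with correlation $r$, the coordinates $v_\pm=(g\pm y)/\sqrt2$ are independent with variances $1\pm r$. Writing $\gamma_t$ for the $\mathcal N(0,t)$ density, we get
$$M_r=\frac{\gamma_{1+r}(v_+)}{\gamma_1(v_+)}\cdot\frac{\gamma_{1-r}(v_-)}{\gamma_1(v_-)}.$$
For $|a|,|b|<1$,
$$\int_{\mathbb R}\frac{\gamma_{1+a}\,\gamma_{1+b}}{\gamma_1}=\Big[(1+a)(1+b)\Big(\frac1{1+a}+\frac1{1+b}-1\Big)\Big]^{-1/2}=(1-ab)^{-1/2}.$$
Using this with $(a,b)=(r,r')$ for $v_+$ and with $(a,b)=(-r,-r')$ for $v_-$ gives
$$\mathbb E_{\mathbb Q}[M_rM_{r'}]=\frac1{1-rr'}. \tag{6}$$
Consequently, for one sample,
$$\mathbb E_{\mathbb Q}L_{u,T}^2=\frac12\Big(\frac1{1-\rho^2}+\frac1{1+\rho^2}\Big)=\frac1{1-\rho^4}.\qquad∎$$

*Proof of Theorem 2.* Let $\ell=|T|\le D<K$. Then $\|u_T\|_2^2\le\ell/K<1$, so Lemma 2 gives
$$\mathbb E_{\mathbb Q}L_{u,T}^2\le\Big(1-\frac{\ell^2}{K^2}\Big)^{-n}=\Big(1+\frac{\ell^2}{K^2-\ell^2}\Big)^n\le\exp\Big(\frac{nD}{K^2-D^2}\,\ell\Big).$$
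Now apply Lemma 1. ∎

*Proof of Theorem 1.* Take $D=\frac12\min\{K^2/n,\ n\}$. A minimum of two positive numbers is at most their geometric mean, so $D\le K/2$. Also $nD\le K^2/2$. Hence $\lambda\le2/3<\log2$, and Theorem 2 gives
$$\chi^2_{\le D}(\mathbb P\|\mathbb Q)\le e^{2k^2/p}-1=o(1).$$
By (1) and bounded amplitude, $D=\Theta(\min\{n_{\rm alg}/n,\ n\})$. The hypotheses on $n$ make this $\omega(\log p)$, and hence $\omega(\log N)$. Conjecture 1 then gives running time $\exp(\tilde\Omega(D))$ for both strong and weak detection. ∎

### B.3 Proof of Remark 3

This extension is not used in the proofs above. Suppose first that each $f_T$ is a polynomial in $(X_T,y)$, of any degree. Then $f$ lies in the span of the $h_\alpha$ with $|T(\alpha)|\le D$. Cauchy–Schwarz and the second inequality in (5) give
$$(\mathbb E_{\mathbb P}f)^2\le\exp(k^2e^\lambda/p)\,\mathbb E_{\mathbb Q}f^2 .$$
A general $f_T$ is an $L^2(\mathbb Q)$-limit of such polynomials. Their means under $\mathbb P$ converge as well, because $(X_T,y)$ has density $\mathbb E_uL_{u,T}$, which lies in $L^2(\mathbb Q)$ by Lemma 2 and Jensen's inequality. The inequality therefore passes to the limit. ∎
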